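# Boundary detection with too few principal components recovers the skeleton of a manifold with corners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boundary detector of Kohli, He, Holtz, Cloninger and Mishne averages displacements with a doubly stochastic Gaussian kernel and projects the result onto $k$ local principal directions. Their analysis takes these directions to span the tangent space. This paper determines what the detector finds when $k$ is smaller than the intrinsic dimension $d$. We (a) characterize the leading local principal directions near a convex boundary, (b) prove that on a $C^1$ manifold with corners the detected points converge to the union of the faces of dimension less than $k$, and (c) show that convex corners and large PCA neighborhoods are both needed. The Hausdorff error is $O((\log n/n)^{1/d})$ for clean data and $O(n^{-1/(d+2)})$ under high-dimensional heteroskedastic noise of unit size. Underestimating $d$ by one hides the entire smooth boundary, while $k=1$ returns the vertices.

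**Keywords.** Manifold with corners, doubly stochastic kernel, boundary detection, local principal component analysis.

## 1. Introduction

We study what a boundary detector returns when it is given the wrong dimension. Many detectors begin by projecting each neighborhood onto its $k$ leading principal directions, where $k$ is meant to be the dimension $d$ of the data manifold. For real data $d$ is uncertain, and a small $k$ is attractive because it removes more noise. One might expect a small $k$ only to weaken the boundary signal. In fact it changes the set being estimated.

Berry and Sauer [4] and Calder, Park and Slepčev [7] locate the boundary through the displacement of a local center of mass. Local principal component analysis (PCA) enters the test of Aaron and Cholaquidis [3], the score of Hickok et al. [10], and the estimator of Aamari, Aaron and Levrard [1], which is nearly minimax for clean data and $C^2$ boundaries. The local covariance near a smooth boundary is computed in [12, 20]. Sharp features and strata are usually sought with other tools [2, 15, 16]. We know of no analysis of a boundary detector with $k<d$.

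Kohli et al. [11] combine local PCA with the doubly stochastic kernel $\mathbf W$, whose robustness to noise was established in [8, 13, 14]. Up to a constant factor, their boundary direction estimator (BDE) is

$$\nu_i^{(k)}=U_{i,k}^T\sum_j\mathbf W_{ij}(\tilde x_j-\tilde x_i),\tag{1}$$

where the columns of $U_{i,k}$ are the $k$ leading principal directions near the noisy sample $\tilde x_i$. Their convergence theorem assumes exact tangent spaces and noise orthogonal to them. Their MNIST experiment, however, uses $k=2$, well below published estimates of its dimension [18]. This is the source of our question, which we answer in three steps.

First, we characterize local PCA on a convex set. If the set is invariant in some directions inside a ball, these are exactly the directions of largest variance (Theorem 3.1). The doubly stochastic displacement is orthogonal to them (Lemma 3.1). Hence (1) vanishes to leading order near a face of dimension at least $k$. Near a face of dimension $k-1$, we show that the principal directions must tilt (Proposition 3.1).

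Second, we give a finite-sample analysis of the whole algorithm, with principal directions computed from the noisy data and no orthogonality assumption on the noise. Let $\mathcal S_{k-1}$ be the union of the faces of dimension less than $k$, and let $k_{\rm nn}$ be the size of the PCA neighborhoods. Theorem 4.1 gives, with high probability,

$$d_H\big(\{x_i:\|\nu_i^{(k)}\|>\tau h\},\ \mathcal S_{k-1}\big)\le C\,(k_{\rm nn}/n)^{1/d},\qquad k=1,\dots,d,$$

where $h$ is the bandwidth and $\tau$ is a small constant. Thus $k=d$ recovers the boundary, $k=2$ the edges, and $k=1$ the vertices.

Finally, we treat more general corners (Theorem 4.2) and small neighborhoods (Proposition 5.1). A reentrant edge is detected for every $k$, and facets can reappear if the PCA radius is not large compared with $h$.

Section 2 fixes the setting. Section 3 studies the model domains, Section 4 states the results on samples, and Section 5 gives examples. Section 6 concludes, and Appendix A contains the proofs.

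## 2. Setup and Preliminaries

For a closed set $D$, let $\operatorname{lin}D=\{e:D+\mathbb Re=D\}$. The tangent cone $\operatorname{Tan}(D,z)$ is the local Hausdorff limit of $(D-z)/s$ as $s\to0$, when it exists. Balls are open. The Hausdorff distance $d_H$ is zero between two empty sets and infinite if exactly one is empty.

A *model* is either $\mathbb R^d$ or a rotation of the closed region above the graph of a Lipschitz function on $\mathbb R^{d-1}$. We assume the following throughout.

**(A1)** $\mathcal M\subset\mathbb R^{m_0}$ is compact. For each $x\in\mathcal M$ there are a model $P\ni0$ and a $C^1$ embedding $\psi$ of an open set $O\ni0$ of $\mathbb R^d$, with $\psi(0)=x$, such that $\psi(P\cap O)$ is a neighborhood of $x$ in $\mathcal M$.

**(A2)** The points $x_1,\dots,x_n$, $n\ge3$, are independent with law $\mu=q\,dV$, where $q$ is continuous and positive on $\mathcal M$.

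We call $x$ a *convex point* if $P$ can be chosen convex. We call $\mathcal M$ a *manifold with corners* if $P$ can always be chosen of the form $\mathbb R^j\times[0,\infty)^{d-j}$. The face dimension and the skeleta are

$$j(x)=\dim\operatorname{lin}\operatorname{Tan}(\mathcal M,x),\qquad \mathcal S_l=\{x\in\mathcal M:j(x)\le l\}.$$

On a manifold with corners each $\mathcal S_l$ is compact, and $\mathcal S_{d-1}=\partial\mathcal M$.

We observe $\tilde x_i=x_i+\varepsilon_i\in\mathbb R^m$, where $m\ge m_0$ is arbitrary. As in [11], $\mathbf W$ is the matrix with unit row sums of the form

$$\mathbf W_{ii}=0,\qquad \mathbf W_{ij}=\mathbf d_i\,e^{-\|\tilde x_i-\tilde x_j\|^2/h^2}\,\mathbf d_j\quad(i\ne j),\qquad \mathbf d_i>0.$$

It exists and is unique for $n\ge3$ [14]. Put

$$r=(k_{\rm nn}/n)^{1/d},\qquad \sigma=\max_i\|\varepsilon_i\|,\qquad \gamma=\max\Big\{\max_{i,j}|x_i\cdot\varepsilon_j|,\ \max_{i\ne j}|\varepsilon_i\cdot\varepsilon_j|\Big\}.$$

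The remaining assumptions involve a tolerance $\delta\in(0,1)$.

**(A3)** $\log n\le\delta nh^d$, $\ h\le\delta r$ and $r\le\delta$.

**(A4)** $\gamma\le\delta h^2$ and $\sigma^2\le\delta k_{\rm nn}hr$.

**(A5)** The neighborhoods $\mathcal N_i$ consist of $k_{\rm nn}$ indices $j\ne i$. Either (a) they are the indices of the largest $\mathbf W_{ij}$, or (b) they are the Euclidean nearest neighbors of $\tilde x_i$, and $\max_j\|\varepsilon_j\|^2-\min_j\|\varepsilon_j\|^2\le\delta r^2$.

**Remark 2.1.** Euclidean neighbors are the ones used in [11]. Rule (a) follows the distance correction of [13], and some such correction is needed under heteroskedastic noise. Indeed, suppose $\gamma=0$ and $\|\varepsilon_j\|^2=1+2v\cdot x_j$. Then $\|\tilde x_i-\tilde x_j\|^2$ equals $\|x_j-(x_i-v)\|^2$ plus a term independent of $j$, so the Euclidean neighborhood is centered at $x_i-v$.

## 3. Characterizing local principal directions near the boundary

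For a bounded set $G\subset\mathbb R^d$ of positive volume, let $\Sigma(G)$ be the covariance of the uniform law on $G$. Write its eigenvalues as $\lambda_1\ge\dots\ge\lambda_d>0$, and set $\lambda_{d+1}=0$. A *leading $k$-space* is the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. It need not be unique, but it always contains

$$E_k(G)=\operatorname{span}\{\text{eigenvectors of }\Sigma(G)\text{ with eigenvalue}>\lambda_{k+1}\}.$$

Let $D$ be closed and convex with nonempty interior, and let $B$ be a ball centered in $D$. A vector $e$ is *free* if $\partial_e1_D=0$ in $B$ as a distribution. Equivalently, $y\in D\cap B$ and $y+te\in B$ imply $y+te\in D$. The free vectors form a subspace $F(D,B)$.

**Theorem 3.1.** *If $F(D,B)\ne\{0\}$, then $F(D,B)$ is the eigenspace of the largest eigenvalue of $\Sigma(D\cap B)$.*

The inequality behind this theorem is a case of Nguyen's dimensional form [17] of the Brascamp–Lieb inequality [6]. We also need its equality case. We therefore include a short proof, using the perturbation method of Bobkov and Ledoux [5].

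Near a face of dimension $k-1$, a dimension count shows that a leading $k$-space contains a direction transverse to the face. This does not ensure detection. At a vertex of a three-dimensional cube, for example, $\lambda_1=\lambda_2$. The selected direction could then change from sample to sample and always miss the displacement. The next result rules this out by moving the ball.

**Proposition 3.1.** *Let $1\le k\le d$, and let $T$ be an invertible linear image of $\mathbb R^{k-1}\times[0,\infty)^{d-k+1}$. There are $z\in T$ and $R>0$ such that*

$$E_k\big(T\cap B(z,R)\big)\not\subset\operatorname{lin}\operatorname{Tan}(T,z).$$

We also need the limiting form of the kernel. Let $D\subset\mathbb R^d$ be the closure of a nonempty open set. A *scaling* of $D$ is a positive function $\rho$ on $\mathbb R^d$, bounded and bounded away from zero on $D$, such that

$$\rho(z)\int_De^{-\|z-y\|^2}\rho(y)\,dy=1\qquad(z\in\mathbb R^d).$$

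Its displacement field is

$$\nu_D(z)=\rho(z)\int_De^{-\|z-y\|^2}\rho(y)(y-z)\,dy=-\tfrac12\nabla\log\rho(z).$$

**Lemma 3.1.** *$D$ has at most one scaling. If it has one, then $e\cdot\nu_D$ vanishes identically on $D$ if and only if $e\in\operatorname{lin}D$.*

No formula for $\nu_D$ is required below, and the expansions of [11] are not used.

## 4. Estimation of the skeleton using doubly stochastic kernel

We analyze Algorithm 1 of [11] with the dimension replaced by a parameter $k$. We specify the threshold by its level rather than by a percentile.

**Algorithm 1** (rank-$k$ detector). The input is $(\tilde x_i)_1^n$, $h$, $k_{\rm nn}$, $k$ and $\tau$.

1. Compute $\mathbf W$ by Sinkhorn iterations.
2. Form the neighborhoods $\mathcal N_i$ as in (A5).
3. Let $U_{i,k}$ hold $k$ orthonormal leading eigenvectors of the centered covariance of $(\tilde x_j)_{j\in\mathcal N_i}$.
4. Compute (1), and flag $i$ if $\|\nu_i^{(k)}\|>\tau h$.

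Ties may be broken arbitrarily. Let $\widehat{\mathcal B}_k=\{x_i:i\text{ is flagged}\}$.

### 4.1. Manifolds with corners

**Theorem 4.1.** *Let $\mathcal M$ be a manifold with corners. There are $\tau_0,C>0$, depending only on $\mathcal M$ and $q$, such that each $\tau\in(0,\tau_0)$ admits a $\delta>0$ with the following property. Under (A3), with probability at least $1-n^{-2}$,*

$$d_H\big(\widehat{\mathcal B}_k,\mathcal S_{k-1}\big)\le Cr\qquad\text{for all }k=1,\dots,d,$$

*simultaneously for all noise vectors and neighborhoods satisfying (A4) and (A5). In particular, nothing is flagged if $\mathcal S_{k-1}=\emptyset$.*

**Corollary 4.1.** *Fix $\tau\in(0,\tau_0)$. For suitable $h$ and $k_{\rm nn}$, the following hold with probability $1-O(n^{-2})$.*

*(I) For clean data, $d_H(\widehat{\mathcal B}_k,\mathcal S_{k-1})=O((\log n/n)^{1/d})$.*

*(II) Suppose that, given the clean sample, the $\varepsilon_i$ are independent and centered with sub-Gaussian norms $O(m^{-1/2})$. Use rule (A5)(a), and let $m\ge C'n^{4/(d+2)}\log n$ with $C'$ large. Then $d_H(\widehat{\mathcal B}_k,\mathcal S_{k-1})=O(n^{-1/(d+2)})$.*

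In (II) the noise magnitudes may be of order one and may vary arbitrarily between samples.

**Remark 4.1.** No estimator has error $o(n^{-1/d})$ uniformly over a $C^1$ neighborhood of the uniform law on $[0,1]^d$. To see this, push that law forward by $x\mapsto x+\epsilon s\chi(x/s)$, where $s=n^{-1/d}$ and $\chi\in C_c^\infty$ has $\chi(0)=-(1,\dots,1)$. Every $\mathcal S_{k-1}$ moves by at least $\epsilon s$, while the law of the sample changes by $O(\epsilon)$ in total variation.

### 4.2. General corners

Call $x$ *reentrant* if $\operatorname{Tan}(\mathcal M,x)$ is the orthogonal product of $\mathbb R^{d-2}$ and a planar sector of angle in $(\pi,2\pi)$.

**Theorem 4.2.** *Let $1\le k\le d$, and suppose $T=\operatorname{Tan}(\mathcal M,x)$ exists. Each conclusion below holds under (A3)–(A5) with probability at least $1-n^{-2}$, in the sense of Theorem 4.1.*

*(I) Let $x$ be a convex point with $j(x)\ge k$. For every $\tau>0$ there are $\delta>0$ and a neighborhood of $x$ in which no sample is flagged.*

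*(II) Let $x$ be reentrant, or let $\lambda_{j(x)+1}>\lambda_{k+1}$ for $\Sigma(T\cap B(0,1))$. There are $\tau,\delta,C>0$ such that a sample within distance $Ch$ of $x$ is flagged.*

**Remark 4.2.** The eigenvalue condition in (II) says that $j(x)<k$ and that $\lambda_{j(x)+1},\dots,\lambda_{k+1}$ are not all equal. A small change to the algorithm removes the second requirement. In step 3, keep every direction whose eigenvalue is at least $1-\theta$ times the $k$-th. Then (I) persists for $\theta$ small in terms of $\tau$. For each fixed $\theta\in(0,1)$, (II) holds whenever $j(x)<k$, with $\tau$ independent of $\theta$. In this sense the modified detector sees an arbitrary convex point exactly when $j(x)<k$.

## 5. Examples

### 5.1. Nonlinear mixtures

Let $x_i=\Psi(w_i)$. Here $w_i$ is a vector of $d+1$ mixture weights with a continuous positive density on the simplex, and $\Psi$ is an unknown $C^1$ embedding. Then $\mathcal S_{k-1}$ consists of the mixtures of at most $k$ components. With $k=1$, the flagged points form $d+1$ clusters of diameter $O(r)$, one at each pure component. The detector therefore identifies nearly pure samples without a model for $\Psi$.

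### 5.2. Balls, boxes and MNIST

If $\mathcal M$ has a $C^1$ boundary and $k<d$, nothing is flagged. If $\mathcal M$ is parametrized by $d$ latent variables, each ranging over an interval, then rank $k$ selects points where at least $d-k+1$ variables are nearly extreme.

This suggests a reading of the MNIST experiment in [11]. With $k=2$, the highest scores should belong to images that are extreme in almost every factor of variation at once, and these should lie near curves. That agrees with the curve segments reported there, although MNIST is not known to satisfy our assumptions.

### 5.3. Other detectors

In the setting of Theorem 4.2(I), the proof shows that every limit of the rescaled, projected neighborhood is the projection of the uniform law on some $D\cap B$ onto a subspace of $F(D,B)$. This law is rotation invariant and has a density. Its mean is zero, and every half-space through the center has mass $1/2$. The projected center of mass of [3] and the half-space score of [10] therefore also take their interior values at such points.

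### 5.4. Small neighborhoods

The condition $h\le\delta r$ cannot be dropped from Theorem 4.1.

**Proposition 5.1.** *Take clean uniform samples from $[0,1]^d$, Euclidean neighbors, and $1\le k<d$. Suppose $h\to0$, $nh^d/\log n\to\infty$, and $d<k_{\rm nn}\le\Lambda nh^d$ for a fixed $\Lambda$. For all small $\tau$ and large $n$, with probability at least $1/2$, a flagged point lies at distance at least $1/3$ from $\mathcal S_{k-1}$.*

## 6. Conclusion

The number of principal components in the doubly stochastic boundary detector selects which skeleton is estimated. On a manifold with corners, rank $k$ recovers the faces of dimension less than $k$, including under heteroskedastic noise.

Two points remain open. The constants $\tau_0$ and $\delta$ come from compactness, so the proof gives no numerical rule for choosing the parameters. Also, for the unmodified algorithm, we have not proved detection at convex corners that are not simplicial and whose eigenvalues tie as in Remark 4.2.

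## Appendix A. Proofs

### Proof of Theorem 3.1

The case $d=1$ is trivial. Let $d\ge2$ and $B=B(0,1)$. Fix a free unit vector $e_0$, and write points as $(t,y)\in\mathbb Re_0\times e_0^\perp$. With $\varphi(y)=1-\|y\|^2$,

$$D\cap B=\{(t,y):y\in G,\ t^2<\varphi(y)\}$$

for a convex subset $G$ of the unit ball of $e_0^\perp$. The marginal density of $y$ is proportional to $\varphi^{1/2}1_G$. By symmetry in $t$, the vector $e_0$ is an eigenvector with eigenvalue

$$\lambda=\frac{\int_G\varphi^{3/2}}{3\int_G\varphi^{1/2}}.$$

We claim that every smooth $g$ on $e_0^\perp$ satisfies

$$3\min_c\int_G\varphi^{1/2}(g-c)^2\le\int_G\varphi^{3/2}\|\nabla g\|^2.\tag{2}$$

Add a constant to $g$ so that $\int_G\varphi^{3/2}g=0$. For $\epsilon>0$ put

$$\varphi_s=\varphi+sg-s^2\big(\|\nabla g\|^2/4+\epsilon\big).$$

The Hessian in $(s,y)$ is negative definite at $s=0$. So $\varphi_s(y)$ is jointly concave for small $|s|$ and $\|y\|\le1$. Marginals of log-concave functions are log-concave [19], hence $I(s)=\int_G(\varphi_s)_+^{5/2}$ is log-concave near $0$. It is $C^2$ with $I'(0)=0$, and therefore

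$$0\ge I''(0)=\frac{15}4\int_G\varphi^{1/2}g^2-\frac52\int_G\varphi^{3/2}\Big(\frac{\|\nabla g\|^2}2+2\epsilon\Big).$$

Letting $\epsilon\to0$ proves (2).

Taking $g=e\cdot y$ gives $\operatorname{Var}(e\cdot y)\le\lambda\|e\|^2$ for $e\perp e_0$. Thus $\lambda=\lambda_1$, and every free vector lies in the top eigenspace.

Conversely, let $e\perp e_0$ lie in the top eigenspace. Then $g=e\cdot y-\mathbb E(e\cdot y)$ gives equality in (2). The first variation yields

$$3\int_G\varphi^{1/2}gf=\int_G\varphi^{3/2}\partial_ef\qquad\text{for all smooth }f.$$

So $\partial_e(\varphi^{3/2}1_G)$ is a bounded function, and $\partial_e1_G$ is a locally bounded function in the open unit ball. It is supported on the null set $\partial G$, so it vanishes. Hence $e$ is free. ∎

### Proof of Proposition 3.1

If $k=d$, take $z=0$ and note that $E_d=\mathbb R^d$. Let $k<d$ and $L=\operatorname{lin}T$. Choose a $k$-dimensional face $L+[0,\infty)v$, where $v\perp L$ is a unit vector, and put $L'=L\oplus\mathbb Rv$. Exactly one facet of $T$ does not contain this face. In coordinates $(l,s,y)\in L\times\mathbb Rv\times L'^\perp$, we thus have

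$$T=\{(l,s,y):y\in G,\ s\ge a\cdot y\}.$$

Here $a\in L'^\perp$, and $G$ is a closed convex cone with nonempty interior that contains no line. Take $z=v$, so that $\operatorname{lin}\operatorname{Tan}(T,z)=L'$, and write $D_R=T\cap B(v,R)$.

Let $p$ be the unique minimizer over $G$ of

$$Q(y)=\|y\|^2+(a\cdot y-1)^2.$$

Then $R_0=\sqrt{Q(p)}>0$ is the distance from $v$ to the remaining facet, so $D_{R_0}=(L'\times G)\cap B(v,R_0)$. By Theorem 3.1 its top eigenspace is $L'$. By continuity, $\lambda_k>\lambda_{k+1}$ and $\dim E_k(D_R)=k$ for $R$ near $R_0$. It suffices to find such an $R$ with $\operatorname{Cov}_{D_R}(s,y)\ne0$, since then $L'$ is not invariant under $\Sigma(D_R)$.

For fixed $l$ and $y\in G$, the integral of $s-1$ over the corresponding segment of $D_R$ is $\frac12(R^2-\|l\|^2-Q(y))_+$. Integrating in $l$ gives, for $R>R_0$,

$$\operatorname{Cov}_{D_R}(s,y)=c(R)\big(p(R)-\bar y(R)\big),\qquad c(R)>0.$$

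Here $\bar y(R)$ is the mean of $y$ over $D_R$, and $p(R)$ is the barycenter of the weight $(R^2-Q)_+^{(k+1)/2}$ on $G$. The mean of $y$ over $(L'\times G)\cap B(v,R)$ is $Ry_0$ for a fixed $y_0\in\operatorname{int}G$, and $y_0\ne0$.

Suppose $p\in\partial G$. As $R\downarrow R_0$, we have $p(R)\to p$ and $\bar y(R)\to R_0y_0\ne p$. So the covariance is nonzero for $R$ slightly above $R_0$.

Suppose $p\in\operatorname{int}G$. Then $Q$ is symmetric about $p$, so $p(R)=p$ for $R$ slightly above $R_0$. The part of the ball cut off by $\{s=a\cdot y\}$ is a spherical cap of height $R-R_0$. Its volume is $O((R-R_0)^{(d+1)/2})=o(R-R_0)$, because $d\ge2$. Hence

$$\bar y(R)=Ry_0+o(R-R_0).$$

This is not constant on any interval $(R_0,R_0+\epsilon)$, so it differs from $p$ at radii arbitrarily close to $R_0$. ∎

### Proof of Lemma 3.1

We use positive definiteness of the kernel, as in [8, 13], together with an exponential weight, as in [9]. Let $\rho,\rho'$ be scalings, and let $g=\log(\rho'/\rho)$, which is bounded on $D$. Put $\pi(z,y)=\rho(z)e^{-\|z-y\|^2}\rho(y)$. The kernel defined by $\rho'$ is

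$$\pi+(g(z)+g(y))\hat\pi,$$

where $\hat\pi$ is symmetric and comparable to $\pi$ on $D\times D$. Both kernels have unit marginals, so $\int_D(g(z)+g(y))\hat\pi(z,y)\,dy=0$.

Let $\omega(z)=e^{-\epsilon\|z\|}$ with $0<\epsilon\le1$, and let $f=\omega g\in L^2(D)$. Multiplying by $\omega^2g$, integrating and symmetrizing gives

$$\iint(f(z)+f(y))^2\hat\pi=-\iint g(z)g(y)(\omega(z)-\omega(y))^2\hat\pi.$$

The left side is at least $c\|f\|_2^2$, because $\pi$ has unit marginals and is positive semidefinite. With $t=\|z-y\|$, the integrand on the right is bounded in absolute value by $C\epsilon^2|f(z)f(y)|\,t^2e^{t-t^2}$. By Young's inequality the right side is at most $C\epsilon^2\|f\|_2^2$. For small $\epsilon$ this forces $f=0$, and so $\rho=\rho'$.

If $e\in\operatorname{lin}D$, uniqueness makes $\rho$ invariant along $e$, so $e\cdot\nu_D=0$. Conversely, suppose $e\cdot\nu_D=0$ on $D$. The function $1/\rho$ is real analytic, so $\partial_e(1/\rho)=0$ everywhere. Gaussian convolution is injective on bounded functions. Hence $\rho1_D$ is invariant along $e$ almost everywhere, and so is its support $D$. ∎

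### Reduction to deterministic sequences

By (A1) and (A2), $\mu(B(y,s))\asymp s^d$ for $y\in\mathcal M$ and $s\le1$. For $f\in C_c(\mathbb R^{m_0})$ put

$$\operatorname{err}(f)=\max_{s\in\{h,r\}}\sup_{y\in\mathcal M}\ s^{-d}\Big|\frac1n\sum_jf\Big(\frac{x_j-y}s\Big)-\int f\Big(\frac{x-y}s\Big)d\mu(x)\Big|.$$

Fix compactly supported Lipschitz functions $f_1,f_2,\dots$ such that each $f\in C_c$ is a uniform limit of some of them with supports in a common ball. A *configuration* is a choice of parameters, samples, noise, neighborhoods and eigenvectors. Call it *$\delta$-good* if (A3)–(A5) hold and $\operatorname{err}(f_l)\le\delta$ for all $l\le1/\delta$.

For fixed $y$, $s$ and $l$, Bernstein's inequality bounds the probability of a deviation above $\delta/2$ by $2\exp(-c_l\delta^2ns^d)$. The deviation is $C_ls^{-d-1}$-Lipschitz in $y$, and $s\ge n^{-1/d}$. A net of at most $C_{l,\delta}n^C$ centers therefore controls the supremum. So, given $\delta$, assumption (A3) with a small enough tolerance implies the required bounds on $\operatorname{err}(f_l)$ with probability at least $1-n^{-2}$.

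It thus suffices to prove Theorems 4.1 and 4.2 for all $\delta$-good configurations with $\delta$ small. Call a sequence of configurations *regular* if they are $\delta$-good with $\delta\to0$. Along such a sequence, $\operatorname{err}(f)\to0$ for all $f\in C_c$. We suppress the sequence index and regard every $\mathbb R^m$ as a subspace of $\ell^2$.

Consider centers $y=\psi(w)$ in a fixed chart, with $w\to w_*\in O$. Put $x=\psi(w_*)$ and $A=d\psi_{w_*}$. For $s=r$ or $s=h$, the Arzelà–Ascoli theorem gives a subsequence along which $(P-w)/s$ converges to a model. The images of these two limits under $A$ are the *blow-ups* $D$ and $D'$, at scales $r$ and $h$ respectively. They lie in the $d$-dimensional space $A\mathbb R^d$, where the results of Section 3 apply. A change of variables gives the vague limits

$$\frac1{nr^d}\sum_j\delta_{(x_j-y)/r}\to q(x)\,dV|_D,\qquad \frac1{nh^d}\sum_j\delta_{(x_j-y)/h}\to q(x)\,dV|_{D'}.\tag{3}$$

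In particular, each $\zeta\in D'$ is the limit of $(x_i-y)/h$ for a suitable choice of samples.

**Lemma A.1.** *Along a regular sequence, $nh^d\,\mathbf W_{ij}\asymp e^{-\|x_i-x_j\|^2/h^2}$ uniformly in $i\ne j$. The blow-up $D'$ has a scaling. If $(x_i-y)/h\to\zeta$, then*

$$h^{-1}\sum_j\mathbf W_{ij}(x_j-x_i)\to\nu_{D'}(\zeta).$$

*Proof.* Put $N=nh^d\to\infty$. For $i\ne j$,

$$\|\tilde x_i-\tilde x_j\|^2=\|x_i-x_j\|^2+\|\varepsilon_i\|^2+\|\varepsilon_j\|^2+O(\gamma).\tag{4}$$

Absorbing the noise magnitudes into the scaling factors gives, uniformly in $i\ne j$,

$$\mathbf W_{ij}=N^{-1}a_ia_j\,e^{-\|x_i-x_j\|^2/h^2}(1+o(1))$$

for some $a_i>0$.

Partition $\mathbb R^{m_0}$ into cubes of side $h$. Each holds at most $CN$ samples. For a cube $Q$, let $b_Q$ be the sum of the $a_i$ in $Q$ with one largest term omitted. Then

$$b_Q^2\le\sum_{i\ne j\text{ in }Q}a_ia_j\le CN\sum_{i,j\text{ in }Q}\mathbf W_{ij}\le CN^2.$$

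Let $a_*=\max_ia_i$. Summing row $i$ cube by cube gives $1/a_i\le C(1+a_*/N)$. Every sample has at least $cN$ others within distance $h$, so $1/a_*\ge c\min_ia_i$. Together these give $a_*\le C(1+a_*/N)$. Since $N\to\infty$, we obtain $a_i\asymp1$.

Let $z_j=(x_j-y)/h$ and $\Phi(z)=N^{-1}\sum_ja_je^{-\|z-z_j\|^2}$. These functions are uniformly bounded and uniformly Lipschitz, and are bounded away from zero on $(\mathcal M-y)/h$. Also $a_j\Phi(z_j)\to1$ uniformly in $j$. The bound on the cube counts controls the Gaussian tails. So, by (3), any subsequential limit $\Phi_\infty$ satisfies

$$\Phi_\infty(z)=q(x)\int_{D'}e^{-\|z-z'\|^2}\Phi_\infty(z')^{-1}dz'.$$

Thus $\sqrt{q(x)}/\Phi_\infty$ is a scaling of $D'$, and it is unique by Lemma 3.1. The same passage to the limit, with the extra factor $z_j-z_i$, proves the last claim. ∎

**Lemma A.2.** *Define $R$ by $q(x)|D\cap B(0,R)|=1$, and let $(x_i-y)/h\to\zeta$. Every subsequence has a further subsequence along which*

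$$h^{-1}\|\nu_i^{(k)}\|\to\|\Pi\,\nu_{D'}(\zeta)\|,$$

*where $\Pi$ is the orthogonal projection onto a leading $k$-space of $\Sigma(D\cap B(0,R))$.*

*Proof.* By Lemma A.1 and (4), both rules in (A5) rank the indices $j$ by $\|x_i-x_j\|^2+o(r^2)$. The volume $|D\cap B(0,R)|$ is continuous and strictly increasing in $R$. So for any $R'<R<R''$, by (3), $\mathcal N_i$ eventually includes all other samples in $B(y,R'r)$ and none outside $B(y,R''r)$. The clean covariance of $\mathcal N_i$, divided by $r^2$, therefore tends to $\Sigma(D\cap B(0,R))$.

Gershgorin's theorem, applied to the Gram matrix of the noise, gives

$$\Big\|\frac1{k_{\rm nn}}\sum_{j\in\mathcal N_i}\varepsilon_j\varepsilon_j^T\Big\|\le\frac{\sigma^2}{k_{\rm nn}}+\gamma=o(hr).$$

By Cauchy–Schwarz, the noisy and clean covariances differ by $o(r^2)$ in operator norm. Hence the $d$ largest noisy eigenvalues are at least $cr^2$, and the others are $o(r^2)$. Along a subsequence, the columns of $U_{i,k}$ converge to an orthonormal basis of a leading $k$-space.

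It remains to remove the noise from (1). Let $u$ be a column of $U_{i,k}$, with eigenvalue $\lambda\ge cr^2$, and let $b=\max_{l\le n}|u\cdot\varepsilon_l|$. The eigenvalue equation reads

$$\lambda u=\frac1{k_{\rm nn}}\sum_{j\in\mathcal N_i}c_j\tilde x_j,$$

where $c_j$ is $u\cdot\tilde x_j$ minus its mean over $\mathcal N_i$. We have $|c_j|\le Cr+2b$. Taking inner products with each $\varepsilon_l$ gives

$$cr^2b\le(Cr+2b)\Big(2\gamma+\frac{\sigma^2}{k_{\rm nn}}\Big)=(r+b)\,o(hr).$$

Hence $b=o(h)$. The rows of $\mathbf W$ sum to one, so

$$\nu_i^{(k)}=U_{i,k}^T\sum_j\mathbf W_{ij}(x_j-x_i)+o(h).$$

Lemma A.1 completes the proof. ∎

We use Lemma A.2 through two criteria.

**Lemma A.3.** *Let $B=B(0,R)$ be as above.*

*(I) If $P$ is convex, then $\operatorname{lin}\operatorname{Tan}(\mathcal M,x)\subset F(D,B)$. If also $\dim F(D,B)\ge k$, then $\|\nu_i^{(k)}\|=o(h)$ whenever $\|x_i-y\|=O(h)$.*

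*(II) If $E_k(D\cap B)\not\subset\operatorname{lin}D'$, there are $\zeta\in D'$ and $c>0$, depending only on $D\cap B$, $D'$ and $k$, such that $\liminf h^{-1}\|\nu_i^{(k)}\|\ge c$ whenever $(x_i-y)/h\to\zeta$.*

*Proof.* (I) Suppose convex sets $P_l\ni0$ converge to $P_\infty$, and $t_lP_l\to P'$ with $t_l\to\infty$. For each fixed $t$ we eventually have $t_lP_l\supset tP_l$. Hence $P'\supset\operatorname{Tan}(P_\infty,0)$. A closed convex set that contains a line is invariant along it, so

$$\operatorname{lin}\operatorname{Tan}(P_\infty,0)\subset\operatorname{lin}P'.$$

Applied to $P-w$ with factor $1/r$, this gives $\operatorname{lin}\operatorname{Tan}(\mathcal M,x)\subset\operatorname{lin}D\subset F(D,B)$. Applied to $(P-w)/r$ with factor $r/h$, it gives

$$F(D,B)\subset\operatorname{lin}\operatorname{Tan}(D,0)\subset\operatorname{lin}D'.$$

If $\dim F(D,B)\ge k$, Theorem 3.1 puts every leading $k$-space inside $F(D,B)$. Then $\Pi\nu_{D'}=0$ by Lemma 3.1, and Lemma A.2 applies.

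(II) Take a unit vector $e\in E_k(D\cap B)\setminus\operatorname{lin}D'$. By Lemma 3.1 there is $\zeta\in D'$ with $c=|e\cdot\nu_{D'}(\zeta)|>0$. Every leading $k$-space contains $e$, so Lemma A.2 gives the claim. ∎

### Proof of Theorem 4.1

It suffices to treat each $k$ separately.

*Flagged points are near the skeleton.* Cover $\mathcal M$ by finitely many relatively compact pieces of charts with orthant models. Fix $\tau>0$. Suppose a regular sequence has flagged samples $y=x_i$ with $\operatorname{dist}(y,\mathcal S_{k-1})>C_0r$. Pass to a subsequence on which $y=\psi(w)$ stays in one piece and the blow-ups exist.

The set $D$ is an intersection of half-spaces, one for each constrained coordinate $w_a$ such that $w_a/r$ has a finite limit. The radius $R$ is bounded in terms of $\mathcal M$ and $q$. So if the hyperplane of coordinate $a$ meets $B(0,R)$, then eventually $w_a\le C_1r$, where $C_1$ depends only on the atlas and $q$.

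Suppose this held for $d-k+1$ coordinates. Setting them to zero would give a point of $\mathcal S_{k-1}$ within $C_2r$ of $y$. If we take $C_0>C_2$, it follows that at most $d-k$ hyperplanes meet the ball. Then $\dim F(D,B)\ge k$, and Lemma A.3(I) contradicts $\|\nu_i^{(k)}\|>\tau h$. Hence, for small $\delta$, all flagged points lie within $C_0r$ of $\mathcal S_{k-1}$.

*The skeleton is near flagged points.* Fix $x\in\mathcal S_{k-1}$ and an orthant chart centered at $x$, and put $A=d\psi_0$. For each set $I$ of $d-k+1$ constrained coordinates, let

$$T_I=A\{\xi:\xi_a\ge0\text{ for }a\in I\}.$$

Choose $z_I$ and $R_I$ by Proposition 3.1. After a dilation, $q(x)|T_I\cap B(z_I,R_I)|=1$. After a translation along $\operatorname{lin}T_I$, all coordinates outside $I$ exceed $1$ on $A^{-1}B(z_I,R_I)$.

Take a regular sequence and points $\psi(w)\in\mathcal S_{k-1}$ tending to $x$. Along a subsequence, $w_a=0$ for all $a$ in a fixed $I$. Use the centers

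$$y=\psi(w+rA^{-1}z_I),$$

which lie within $O(r)$ of $\psi(w)$. Their blow-ups satisfy

$$D\cap B(0,R_I)=(T_I-z_I)\cap B(0,R_I),\qquad D'=\operatorname{Tan}(T_I,z_I).$$

So $R=R_I$, and Lemma A.3(II) applies. There are finitely many sets $I$. We thus obtain $\tau_x,C_x>0$, independent of the sequence, for which the following eventually holds:

$$\text{some sample within }C_xr\text{ of }\psi(w)\text{ has }\|\nu_i^{(k)}\|>\tau_xh.\tag{5}$$

Consequently there are $\delta_x>0$ and a neighborhood $O_x$ of $x$ such that (5) holds for every $\delta_x$-good configuration and every $\psi(w)\in O_x\cap\mathcal S_{k-1}$. Otherwise, counterexamples with shrinking neighborhoods and tolerances would form a regular sequence violating (5).

Cover the compact set $\mathcal S_{k-1}$ by finitely many $O_x$. Take $\tau_0=\min\tau_x$, $C=\max(C_0,\max C_x)$ and $\delta\le\min\delta_x$. If $\mathcal S_{k-1}$ is empty, the first part suffices. ∎

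### Proof of Corollary 4.1

Let $\delta$ be given by Theorem 4.1. For (I), take $h=(\log n/(\delta n))^{1/d}$ and $k_{\rm nn}=\lceil\delta^{-d-1}\log n\rceil$.

For (II), sub-Gaussian tail bounds give $\sigma=O(1)$ and $\gamma=O(\sqrt{\log n/m})$ with probability $1-O(n^{-2})$. To bound $\varepsilon_i\cdot\varepsilon_j$, condition on $\varepsilon_j$. Take $r\sim Ln^{-1/(d+2)}$ and $h=\delta r$. Then (A3) holds for large $n$, and $k_{\rm nn}hr\sim\delta L^{d+2}$. So (A4) holds when $L$ and $C'$ are large. ∎

### Proof of Theorem 4.2 and Remark 4.2

If (I) failed, a regular sequence would have flagged samples tending to $x$. This contradicts Lemma A.3(I), applied in a convex chart at $x$.

For (II), use the constant center $y=x$, so that $D=D'=T$. By Lemma A.3(II) and the scale invariance of $T$, it suffices to show that $E_k(T\cap B(0,1))\not\subset\operatorname{lin}T$. If $\lambda_{j(x)+1}>\lambda_{k+1}$, this holds because $\dim E_k>j(x)$.

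Now let $x$ be reentrant with angle $\alpha$. By reflection symmetry, the covariance is diagonal in coordinates along the edge, along the bisector, and across the bisector. Polar coordinates in the sector give the respective second moments

$$\frac1{d+2},\qquad \frac1{d+2}\Big(1+\frac{\sin\alpha}\alpha\Big),\qquad \frac1{d+2}\Big(1-\frac{\sin\alpha}\alpha\Big).$$

The last coordinate has mean zero, and $\sin\alpha<0$. So the largest eigenvalue is simple, and its eigenvector is orthogonal to $\operatorname{lin}T$. This vector lies in $E_k$ for every $k\ge1$.

For Remark 4.2, all retained eigenvalues are at least $cr^2$. The proof of Lemma A.2 therefore applies, with $\Pi$ projecting onto the limit of the retained space. If $\theta\to0$, this limit is spanned by eigenvectors with eigenvalue at least $\lambda_k$, so in case (I) it lies in $F(D,B)$. If $\theta$ is fixed, it contains all such eigenvectors. Their span does not depend on the sample or on $\theta$, and it has dimension at least $k$. When $j(x)<k$, this span can replace $E_k$ in Lemma A.3(II). ∎

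### Proof of Proposition 5.1

Let $H=\{z_d\ge0\}$. By Lemma 3.1, $\nu_H(z)=\beta(z_d)e_d$, where $\beta$ is real analytic and not identically zero. Choose $0<t<t'$ such that $|B(0,t)|\ge4\Lambda$ and $|\beta|\ge b>0$ on $[t,t']$. Put

$$S=[1/3,2/3]^{d-1}\times[th,t'h].$$

This set has distance at least $1/3$ from $\mathcal S_{d-2}\supset\mathcal S_{k-1}$. The proof of Lemma A.1 does not involve the scale $r$. So, in probability and uniformly over $x_i\in S$,

$$h^{-1}\sum_j\mathbf W_{ij}(x_j-x_i)=\beta(x_i\cdot e_d/h)\,e_d+o(1).$$

Given $x_1\in S$, the ball $B(x_1,th)$ lies in the cube and holds at least $k_{\rm nn}$ other samples with probability tending to one. Given their number, these samples are independent and uniform in the ball. Since $k_{\rm nn}>d$, the neighborhood covariance almost surely has simple spectrum. By rotation invariance, the range of $U_{1,k}$ is then a uniformly distributed $k$-plane. Hence there is $\theta>0$ such that, for large $n$,

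$$\Pr\big(\|U_{1,k}^Te_d\|\ge\theta\mid x_1\in S\big)\ge3/4.$$

Let $Z$ count the samples in $S$, and let $Z'\le Z$ count those with $\|U_{i,k}^Te_d\|\ge\theta$. Then $\mathbb EZ'\ge\frac34\mathbb EZ$, and $Z/\mathbb EZ\to1$ in $L^1$. Thus $\Pr(Z'>0)\ge3/4-o(1)$. With probability tending to one, every sample counted by $Z'$ is flagged when $\tau<b\theta/2$. ∎
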